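# Imitation with Aggregate Shocks: Optimal Failure Probabilities in Finite Populations and a Rule that Records Cumulative Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ individuals who remember only their current action, sample others uniformly at random, and imitate according to a common rule that depends on neither time nor $N$. Payoffs are bounded and subject to aggregate shocks. Suppose that the optimal actions start with a positive share of the population and that their conditional expected advantage is bounded away from zero. Let each individual revise with probability $\lambda\in[1/N,1]$ after observing $k\ge4$ individuals, herself included, and set $m=\lfloor k/2\rfloor$. An explicit rule fails to learn by a polynomial deadline with probability at most $\exp(-cN^{1-1/m}\lambda^{-1/m})$. Every rule with sample size $k$ obeys a lower bound of the same form for some i.i.d. environment and initial share. For $k\in\{2,3\}$ and small $\lambda$, the optimal exponent has order $\lambda^{-1}\log(1+\lambda N)$.

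We also construct a rule whose sample size is unbounded but has mean arbitrarily close to one. In a continuum population, its shares record differences in cumulative payoffs exactly, for every sequence of shocks. In finite populations with positive initial shares, it learns with probability tending to one in every exogenous stationary ergodic environment with a unique best action.

## Introduction

In this paper, we determine how reliably a finite population can learn by imitation. Oyarzun and Ruf (2014a,b) obtain convergence to optimality in finite populations by making imitation sufficiently cautious. Their results raise two questions. How small can the probability of failure be, given the size of the population, the size of the samples, and the degree of caution? And can imitation find an action that is best only on average over time?

Theorem 2.1 answers the first question for memoryless individuals under uniform sampling, up to constants in the exponent. Its lower bound covers all time-invariant rules with a given sample size that do not depend on the population size. With a constant imitation rate, samples of size two or three guarantee at best a failure probability that is polynomially small in $N$. Samples of size four or five guarantee $e^{-c\sqrt N}$, samples of size six or seven guarantee $e^{-cN^{2/3}}$, and so on. None of these powers of $N$ can be increased.

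Theorem 3.1 answers the second question when the sample size may be random and unbounded. A continuum of memoryless individuals can store differences in cumulative payoffs without error. Large finite populations then find the best action, provided that shocks are exogenous, average payoffs converge, the best action is unique, and initial shares are positive.

## 1 General framework

A population of $N$ individuals chooses actions in a finite set $A$ with $|A|\ge2$. Payoffs lie in $[0,1]$. We write $(n)_j:=n(n-1)\cdots(n-j+1)$, and $\delta_x$ denotes the point mass at $x$.

**(a) Environment.** A *state* $\omega=(\omega(a))_{a\in A}$ is a profile of probability measures on $[0,1]$. At each time $t\in\mathbb N$ a state $\omega_t$ is drawn, with a distribution that may depend on the whole history. This is the aggregate shock. Given the history and $\omega_t$, individuals receive independent payoffs, distributed as $\omega_t(a)$ for those who play $a$. We denote the mean of $\omega_t(a)$ by $\mu_t(a)$, and expectation given the history at the end of period $t$ by $\mathbb E_t$.

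The environment has *gap* $\varepsilon>0$ if there is a non-empty proper subset $A^*\subset A$ of *optimal* actions such that
$$\mathbb E_t[\mu_{t+1}(a)-\mu_{t+1}(b)]\ge\varepsilon \tag{1.1}$$
for all $a\in A^*$, $b\notin A^*$, and $t\in\mathbb N_0$. This is condition (B.17) of Oyarzun and Ruf (2014b) with a deterministic bound.

**(b) Behavioral rule.** A *rule* consists of the distribution of a sample size $\kappa\in\mathbb N$ and Borel maps $L_j:(A\times[0,1])^j\to\Delta(A)$. After payoffs are realized, each individual revises with probability $\lambda$, the *imitation rate*. A revising individual draws $\kappa$ and a uniformly distributed ordered list of $\kappa-1$ distinct other individuals. Her *sample* consists of her own action and payoff, followed by theirs. She draws her next action from $L_\kappa$, evaluated at this sample.

All these draws are independent across individuals. An individual keeps her action if she does not revise or if $\kappa>N$. In contrast to Oyarzun and Ruf (2014b), she carries only an action from one period to the next, not a vector of choice probabilities.

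We impose the must-see condition (Cubitt and Sugden (1998)): only actions in the sample can be chosen. The rule depends on neither $t$ nor $N$, although $\lambda$ may depend on $N$. It need not be continuous, monotone, or symmetric in the actions. It has *sample size* $k$ if $\kappa=k$. This case includes rules with $\kappa\le k$, since observations can be ignored.

Let $\Phi(\sigma,\omega)\in\Delta(A)$ be the distribution of the chosen action when the observations are independent, each with an action $a$ drawn from $\sigma$ and a payoff drawn from $\omega(a)$. The *continuum model* is
$$\sigma_{t+1}=(1-\lambda)\sigma_t+\lambda\Phi(\sigma_t,\omega_{t+1}).$$
In the finite population, let $n_t(a)$ be the number of individuals who will play $a$ at time $t+1$, and set $\sigma^N_t:=n_t(\cdot)/N$. Coupling sampling with and without replacement yields, in each coordinate,
$$\left|\mathbb E_t[\sigma^N_{t+1}\mid\omega_{t+1}]-(1-\lambda)\sigma_t^N-\lambda\Phi(\sigma_t^N,\omega_{t+1})\right|\le\lambda\,\mathbb E[\kappa^2]/N. \tag{1.2}$$

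**(c) Optimality and failure.** Set $n_t^*:=\sum_{a\in A^*}n_t(a)$. The *failure probability* with deadline $T$ and tolerance $H$ is
$$\mathfrak F(T,H):=\mathbb P\left(N-n^*_t>H\text{ for some }t\ge T\right).$$
It is non-increasing in both arguments.

## 2 Social learning with bounded samples

In this section, we fix $k\ge2$ and set $m:=\lfloor k/2\rfloor$. For $\lambda\in[1/N,1]$, define
$$\ell:=\begin{cases}N^{1-1/m}\lambda^{-1/m}&\text{if }k\ge4,\\ \lambda^{-1}\log(1+\lambda N)&\text{if }k\in\{2,3\}.\end{cases}$$
Then $\log(1+N)\le\ell\le N$, and $\ell\ge\sqrt N$ if $k\ge4$.

**Definition 2.1.** *Under the* balanced rule*, an individual looks at her first $2m$ observations. Suppose they show her own action $m$ times, with average payoff $\bar x$, and one other action $m$ times, with average payoff $\bar y$. Then she switches to the other action with probability $(\bar y-\bar x)^+/4$. In all other cases she keeps her action.*

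**Theorem 2.1.**

1. *For all $\varepsilon,p_0\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\lambda\in[1/N,1]$; if $k\le3$, assume also that $\lambda\le c$. Then, in every environment with gap $\varepsilon$ and from every initial profile with $n^*_0\ge p_0N$, the balanced rule satisfies*
$$\mathfrak F\left(N^{k+1},k|A|\right)\le e^{-c\ell}.$$

2. *For every rule with sample size $k$ there are constants $p_0,\gamma,C>0$ and an i.i.d. environment, with at most two states and gap $1/3$, with the following property. For all large $N$ there is an initial profile with $n_0^*\ge p_0N$ such that, for all $\lambda\in[1/N,1]$,*
$$\mathfrak F\left(e^{\gamma N},\gamma N\right)\ge e^{-C\ell}.$$

By monotonicity, both bounds hold for every deadline between $N^{k+1}$ and $e^{\gamma N}$ and every tolerance between $k|A|$ and $\gamma N$. For $k\ge4$, the optimal exponent is a geometric mean of the population size $N$ and the degree of caution $1/\lambda$, with weights set by the sample size. We do not determine the best constants.

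The intuition for $k\ge4$ is as follows. An action with $n$ users is involved in about $\lambda n^m/N^{m-1}$ balanced comparisons per period. When $n\le\ell$, this number is bounded, so successive comparisons mostly reflect different shocks. Eliminating the last $\ell$ users of an optimal action therefore has a probability that is exponentially small in $\ell$. No rule does better, because a sample of size $k$ cannot show each of two actions more than $m$ times.

For $m=1$, the balanced rule is a proportional imitation rule of Schlag (1998). Schlag (1998, 1999) evaluates rules by their expected improvement over one period. Ellison and Fudenberg (1993, 1995) study particular rules under common shocks in a continuum population. Fixation probabilities under fluctuating selection have been computed for given dynamics in population genetics (e.g., Karlin and Levikson (1974)). To our knowledge, the optimal order of the failure probability over all rules has not been determined before.

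Two ingredients of part 1 have precedents. Exponential bounds on absorption probabilities go back to Norman (1968), and related supermartingales underlie the results of Oyarzun and Ruf (2014a). Denisov and Walton (2020) protect rarely chosen actions in individual learning by using steps that are quadratic in their probabilities. Here a similar effect comes from requiring several sightings of an action, as in the complex contagion of Centola and Macy (2007).

Part 1 is proved in Section 4. For part 2, fix a rule and two actions $a$ and $b$. All other actions pay zero and are initially unused, so they are never chosen. A state is then a pair $\omega=(F,G)$ of payoff distributions for $a$ and $b$. Write $n_t:=n_t(a)$, and let $\Phi_\omega(p)$ be the $a$-coordinate of $\Phi$ when $a$ has share $p$.

Consider a sample that shows $a$ at $j$ uniformly chosen positions and $b$ elsewhere. Let $U_j(\omega)\in[-1,1]$ be the probability that the rule chooses $a$, minus $j/k$. The must-see condition gives $U_0=U_k=0$, and
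$$\mathbb E[n_{t+1}-n_t\mid n_t=n,\ \omega_{t+1}=\omega]=\lambda N\sum_{j=1}^{k-1}\binom kj\frac{(n)_j(N-n)_{k-j}}{(N)_k}U_j(\omega). \tag{2.1}$$

Suppose that some $U_j$ is not identically zero, and let $r$ be the smallest such index. Exchanging $a$ and $b$ replaces $j$ by $k-j$, so we may assume that $1\le r\le m$. Set
$$U:=\binom krU_r,\qquad d(n):=N\frac{(n)_r}{(N)_r},\qquad C_0:=k2^{k+1}.$$
Given that $r$ specified positions show $a$, some further position shows $a$ with probability at most $kn/N$. Hence
$$\left|\mathbb E[n_{t+1}-n_t\mid n_t=n,\ \omega_{t+1}=\omega]-\lambda d(n)U(\omega)\right|\le C_0\lambda d(n)\,n/N. \tag{2.2}$$
In the same way, $|\Phi_\omega(p)-p-U(\omega)p^r|\le C_0p^{r+1}$. The next two lemmas show that either sign of $U$ has a cost.

**Lemma 2.1.** *Suppose that the state is always $\omega$, that $U(\omega)>0$, and that $n_0=\lfloor N/2\rfloor$. Then there is $\gamma>0$ such that, with $T=\lceil e^{\gamma N}\rceil$, we have $\mathbb P(n_T>\gamma N)\to1$ as $N\uparrow\infty$, uniformly in $\lambda\in[1/N,1]$.*

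**Lemma 2.2.** *Suppose that $U(\omega)<0$. Let the states be i.i.d., equal to $\omega$ with probability $1/3$ and to $(\delta_1,\delta_0)$ otherwise. Then there are $q\in(0,1)$ and $C>0$ such that, for all large $N$, all $\lambda\in[1/N,1]$, and $n_0=\lfloor qN/4\rfloor$,*
$$\mathbb P(n_t<r\text{ for all large }t)\ge e^{-C\ell}.$$

Both lemmas are proved in Section 4.

*Proof of Theorem 2.1, part 2.* If all $U_j$ vanish identically, take the constant state $(\delta_1,\delta_0)$ and $n_0=\lfloor N/2\rfloor$. By (2.1), $n_t$ is a martingale, so Markov's inequality gives $\mathfrak F(T,N/4)\ge1/3$ for every $T$.

Otherwise, choose $(F,G)$ with $U(F,G)\ne0$ and consider the states
$$\omega^s:=\big((1-s)F+s\delta_0,\ (1-s)G+s\delta_1\big).$$
The map $s\mapsto U(\omega^s)$ is a non-zero polynomial, so $U(\omega^s)\neq0$ for some $s\in(2/3,1)$.

If $U(\omega^s)>0$, apply Lemma 2.1. In the constant environment $\omega^s$, action $b$ is optimal with gap $1/3$, and the failure probability tends to one. If $U(\omega^s)<0$, apply Lemma 2.2. In its environment, action $a$ is optimal with gap $1/3$, and $\mathfrak F(T,N/2)\ge e^{-C\ell}$ for every $T$. □

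## 3 Social learning with samples of random size

Condition (1.1) asks the optimal actions to look best after every history. It fails under seasonal or persistent shocks that favor an inferior action for a while. In this section, we drop (1.1) and set $\lambda=1$.

We first define a *contest*, which takes a random number of observations and returns one of them. Let $K:=|A|$ and $\alpha:=2/(K(K+1))$. Draw independent uniform variables $V_1,V_2,\dots$ on $[0,1]$ and set $J:=\min\{j:V_j\le\alpha\}$. The inputs are two observations $(a,x)$ and $(a',x')$, followed by $J$ blocks of $K+1$ observations. Their number is $\nu:=2+(K+1)J$.

An ordered pair of distinct positions in a block is *matched* if both show the same action. By the pigeonhole principle, the fraction $\alpha_j$ of matched pairs in block $j$ is at least $\alpha$. Take the first block with $V_j\le\alpha_j$ and a uniformly chosen matched pair $(b,y),(b,y')$ in it. The contest returns $(b,y)$ with probability
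$$\mathbf 1_{\{a'=a\}}(y'-x')^+,$$
and returns $(a,x)$ otherwise. Thus the payoff that is returned is never one of the two that are compared.

A *tournament of length* $s\ge0$ is defined recursively. Draw a standard exponential variable $E$. If $E>s$, the tournament takes one observation and returns it. Otherwise, it runs a contest whose inputs are the outputs of independent tournaments of length $s-E$. These use consecutive disjoint lists of observations.

**Definition 3.1.** *Under the* tournament rule *with parameter $\eta>0$, an individual runs a tournament of length $\eta$, with her own observation first, and adopts the action that it returns.*

The number $\kappa$ of observations does not depend on their values. It is the size at time $\eta$ of a Markov branching process with unit rate and offspring number $\nu$. Since $\nu$ has finite moments of all orders, so does $\kappa$, and $\mathbb E[\kappa]=e^{\eta(\mathbb E[\nu]-1)}$ (Athreya and Ney (1972), Chapter III). In particular, $\mathbb E[\kappa]\downarrow1$ as $\eta\downarrow0$. The rule depends only on $\eta$ and $|A|$.

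Let $S_t(a):=\sum_{s=1}^t\mu_s(a)$.

**Theorem 3.1.** *Consider the tournament rule with any $\eta>0$ and with $\lambda=1$. Let $\sigma_0\in\Delta(A)$ have positive entries.*

1. *In the continuum model, for every sequence of states, all $a,b\in A$, and all $t\in\mathbb N_0$,*
$$\frac1{\sigma_t(b)}-\frac1{\sigma_t(a)}=\frac1{\sigma_0(b)}-\frac1{\sigma_0(a)}+\eta\big(S_t(a)-S_t(b)\big). \tag{3.1}$$
*Consequently, $\sigma_t(b)\to0$ if and only if $\max_aS_t(a)-S_t(b)\to\infty$.*

2. *Fix a deterministic sequence of states such that $S_t(a)/t$ converges for every $a$ and the limit has a unique maximizer $a^*$. Set $A^*=\{a^*\}$. If $\sigma^N_0\to\sigma_0$ and $T_N/N\to\infty$, then*
$$\lim_{N\uparrow\infty}\mathfrak F(T_N,|A|-1)=0.$$

Conditioning on the sequence of states, and using the ergodic theorem and dominated convergence, we obtain the following result.

**Corollary 3.1.** *Suppose that $\{\omega_t\}_{t\in\mathbb N}$ is stationary and ergodic and is drawn independently of individuals' behavior. If $a\mapsto\mathbb E[\mu_1(a)]$ has a unique maximizer $a^*$, then the conclusion of part 2 holds under the same conditions on $\sigma_0^N$ and $T_N$.*

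Mertikopoulos and Viossat (2016) show that aggregate shocks can let a dominated action survive under proportional imitation. They restore its elimination by letting individuals use cumulative payoffs; Rustichini (1999) draws a related contrast for individual learning. Theorem 3.1 shows that nobody needs to remember those payoffs, because the population shares can store them.

Identity (3.1) describes follow-the-regularized-leader with the logarithmic barrier, a regularizer familiar from online learning (e.g., Foster et al. (2016)). Our contribution is its exact implementation by memoryless imitation, together with the result for finite populations. Solving a nonlinear equation by means of a random tree is an idea of Wild (1951); see also Mach et al. (2020).

**Lemma 3.1.** *Fix a state $\omega$ with means $\mu$. For the tournament rule, $\Phi(\sigma,\omega)=\rho_\eta$, where $\rho_0=\sigma$ and*
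$$\frac{d}{ds}\rho_s(a)=\rho_s(a)^2\big(\mu(a)-\bar\mu(\rho_s)\big),\qquad\bar\mu(\rho):=\frac{\sum_b\rho(b)^2\mu(b)}{\sum_b\rho(b)^2}. \tag{3.2}$$

*Proof.* The vector field in (3.2) is smooth on $\Delta(A)$. Its coordinates sum to zero and are bounded in absolute value by $\rho(a)^2$. So the solution exists, stays in $\Delta(A)$, and keeps its support.

Write $\rho\otimes\omega$ for the law of an observation with action drawn from $\rho$ and payoff drawn from $\omega$. Let $D(\Lambda)$ be the law of the output of a contest whose inputs are independent with law $\Lambda$.

Take $\Lambda=\rho\otimes\omega$. Accepting a block and choosing a matched pair in it is equivalent to choosing a uniform pair and accepting it if it is matched. Hence the selected pair shows $b$ with probability $\rho(b)^2/\sum_c\rho(c)^2$, and its payoffs are then independent with law $\omega(b)$. The returned payoff plays no role in the comparison, so $D(\rho\otimes\omega)=\tilde\rho\otimes\omega$ for some $\tilde\rho$. Since $z^+-(-z)^+=z$,
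$$\tilde\rho(a)-\rho(a)=\rho(a)^2\sum_b\frac{\rho(b)^2}{\sum_c\rho(c)^2}\big(\mu(a)-\mu(b)\big)=\rho(a)^2\big(\mu(a)-\bar\mu(\rho)\big).$$
Therefore $\Lambda_s:=\rho_s\otimes\omega$ solves $d\Lambda_s/ds=D(\Lambda_s)-\Lambda_s$, that is,
$$\Lambda_s=e^{-s}\Lambda_0+\int_0^se^{-u}D(\Lambda_{s-u})\,du.$$
The law of the output of a tournament of length $s$ satisfies the same equation, by conditioning on $E$. Coupling the inputs shows that $D$ is Lipschitz in total variation with constant $\mathbb E[\nu]$. By Gronwall's inequality, the two solutions coincide. □

*Proof of Theorem 3.1, part 1.* By (3.2), the derivative of $1/\rho_s(b)-1/\rho_s(a)$ is $\mu(a)-\mu(b)$. Integrating over $[0,\eta]$ and summing over periods gives (3.1). Now maximize over $a$. Since $\min_a1/\sigma_t(a)\in[1,K]$,
$$\sup_t\left|\frac1{\sigma_t(b)}-\eta\Big(\max_aS_t(a)-S_t(b)\Big)\right|<\infty, \tag{3.3}$$
which yields the last claim. □

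Part 2 does not follow from a law of large numbers alone, since the horizon is infinite and rare actions have few users. Its proof is in Section 4.

## 4 Proofs

We use two standard inequalities (Boucheron et al. (2013), Chapters 3 and 6). Let $Y$ be a function of independent random variables such that changing the $j$-th one changes $Y$ by at most $c_j$. Then, for all $s\in\mathbb R$,
$$\operatorname{Var}(Y)\le\sum_jc_j^2\qquad\text{and}\qquad\mathbb E\big[e^{s(Y-\mathbb E[Y])}\big]\le\exp\Big(\frac{s^2}8\sum_jc_j^2\Big). \tag{4.1}$$

We begin with the upper bound for the balanced rule.

*Proof of Theorem 2.1, part 1.* Constants depend only on $k$, $|A|$, $\varepsilon$, and $p_0$, and $N$ is large. Fix $t$ and write $n:=n_t^*$ and $\Delta:=n^*_{t+1}-n^*_t$.

Let $B$ be the number of individuals who revise at time $t+1$ and whose first $2m$ observations show one optimal and one suboptimal action, $m$ times each. Then $|\Delta|\le B$. Given the history, $B$ is a sum of independent Bernoulli variables, with mean
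$$\beta_t=\lambda N\binom{2m}m\sum_{a\in A^*,\,b\notin A^*}\frac{(n_t(a))_m(n_t(b))_m}{(N)_{2m}}\le C\lambda n^mN^{1-m}. \tag{4.2}$$
Summing over individuals amounts to drawing a uniform ordered $2m$-tuple and multiplying by $N$. In a balanced tuple, the first member is equally likely to play either action. Since $z^+-(-z)^+=z$, condition (1.1) gives
$$\mathbb E_t[\Delta]\ge\varepsilon\beta_t/8. \tag{4.3}$$

Independence yields $\mathbb E_t[e^{sB}]\le\exp(\beta_t(e^s-1))$. It also yields $\mathbb E_t[Bg(B)]\le\beta_t\mathbb E_t[g(1+B)]$ for non-decreasing $g\ge0$. Hence, for every $\bar\beta\ge\max\{1,\beta_t\}$,
$$\mathbb E_t\big[B^2e^{B/\bar\beta}\big]\le\beta_t\bar\beta\,\mathbb E_t\big[e^{2(1+B)/\bar\beta}\big]\le e^9\beta_t\bar\beta. \tag{4.4}$$
Set $\theta:=\varepsilon/(24e^9)$ and $T:=N^{k+1}$.

*Step 1: the process stops.* Let $\tau:=\inf\{t:\beta_t=0\}$. At time $\tau$, either every optimal action or every suboptimal action has fewer than $m$ users. An action with fewer than $m$ users never gains or loses one. Hence
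$$\mathfrak F(T,k|A|)\le\mathbb P(\tau>T)+\mathbb P\big(n^*_T\le(m-1)|A|\big). \tag{4.5}$$
Some action always has at least $N/|A|$ users, so $\beta_t\ge c\lambda N^{1-m}\ge cN^{-m}$ for $t<\tau$. Since $n^*_t\le N$, (4.3) gives $\mathbb E_t[(\tau-t)^+]\le CN^{m+1}$ for all $t$. As $T\ge N^{m+2}$, repeated use of Markov's inequality yields $\mathbb P(\tau>T)\le e^{-cN}\le e^{-c\ell}$.

*Step 2: the case $m\ge2$.* If $n\le2\ell$, then (4.2) shows that $\beta_t\le\bar\beta$ for a constant $\bar\beta\ge1$. Put $\theta':=\theta/\bar\beta$. By Taylor's formula, (4.3), and (4.4),
$$\mathbb E_t\big[e^{-\theta'\Delta}\big]\le1-\theta'\varepsilon\beta_t/8+\theta'^2e^9\beta_t\bar\beta/2\le1.$$

Now let $n>2\ell$. Given the payoffs, individuals switch independently, each with probability at most $1/4$. By Hoeffding's inequality, $n^*_{t+1}<n/2$ has conditional probability at most $e^{-n/8}\le e^{-\ell/4}$. So in both cases
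$$\mathbb E_t\big[e^{-\theta'n^*_{t+1}}\big]\le e^{-\theta'n^*_t}+e^{-\theta'\ell}+e^{-\ell/4}.$$
The last term of (4.5) is therefore at most
$$e^{\theta'm|A|}\Big(e^{-\theta'p_0N}+T\big(e^{-\theta'\ell}+e^{-\ell/4}\big)\Big).$$
Since $\sqrt N\le\ell\le N$, this is at most $e^{-c\ell}$.

*Step 3: the case $m=1$.* Assume that $\lambda\le\theta/2$. Put $s:=\theta/\lambda\ge2$, $R:=1+\lambda n$, and $x:=\lambda\Delta/R>-1$. By (4.2), $\beta_t\le2\lambda n\le2R$. Taylor's formula gives
$$(1+x)^{-s}\le1-sx+s^2x^2\max\{1,(1+x)^{-2s}\}.$$
If $x\ge-1/2$, the maximum is at most $e^{4s|x|}\le e^{B/(2R)}$. If $x<-1/2$, then $B>n/2$ and $1+x\ge1/R$, so the maximum is at most $R^{2s}\le e^{2\theta n}\le e^{2B-n/2}$. Moreover,
$$\mathbb E_t\big[B^2e^{2B-n/2}\big]\le\beta_t\exp(3+e^3\beta_t-n/2)\le e^3\beta_t.$$
Together with (4.3) and with (4.4) for $\bar\beta=2R$, this yields
$$\mathbb E_t[(1+x)^{-s}]\le1-\frac{\theta\beta_t}R\Big(\frac\varepsilon8-3e^9\theta\Big)=1.$$
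So $(1+\lambda n_t^*)^{-s}$ is a supermartingale. By concavity of the logarithm,
$$\mathbb P(n_T^*=0)\le(1+\lambda p_0N)^{-s}\le e^{-\theta p_0\ell}.$$

In both cases, (4.5) gives the claim after decreasing $c$, since $\ell\to\infty$ uniformly in $\lambda$. □

We next prove the two lemmas behind the lower bound. In these two proofs, $P_t:=n_t/N$ and $\Delta:=n_{t+1}-n_t$.

*Proof of Lemma 2.1.* Since $U(\omega)>0$, we have $\Phi_\omega(p)>p$ on some interval $(0,q]$. The must-see condition gives $\Phi_\omega(p)\ge p^k$. Choose $h\in(0,1/8]$ with $3h\le q^k$. Then $\Phi_\omega\ge3h$ on $[3h,1]$. Choose $\zeta\in(0,h/4]$ such that $\Phi_\omega(p)-p\ge2\zeta$ on $[h,3h]$.

Given the payoffs, $\Delta$ is a sum of $N$ independent terms, each with range at most one and variance at most $\lambda$. Changing one payoff changes the conditional mean of $\Delta$ by at most $\lambda k$. The bound $e^z\le1+z+z^2$ on $[-1,1]$ and (4.1) therefore give
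$$\mathbb E_t\big[e^{-s(\Delta-\mathbb E_t[\Delta])}\big]\le e^{k^2s^2\lambda N}\qquad\text{for all }s\in[0,1].$$
Take $s=\zeta/k^2$. Apply the maximal inequality to the corresponding exponential supermartingale, started at each time $t'<T$, and use (1.2). For $N\ge k^2/\zeta$, outside an event of probability at most $Te^{-\zeta^2N/k^2}$,
$$P_t-P_{t'}\ge\lambda\sum_{i=t'}^{t-1}\big(\Phi_\omega(P_i)-P_i-2\zeta\big)-\zeta\qquad\text{for all }t'<t\le T. \tag{4.6}$$

Assume (4.6), and suppose that $t\le T$ is the first time with $P_t<h$. Let $t'$ be the last earlier time with $P_{t'}\ge3h$. A single step of (4.6) gives $P_{t'+1}\ge3h-3\zeta>2h$. We have $P_i\in[h,3h]$ for $t'<i<t$, so (4.6) also gives $P_t\ge P_{t'+1}-\zeta>h$. This is a contradiction. Any $\gamma<\min\{h,\zeta^2/k^2\}$ thus has the required property. □

*Proof of Lemma 2.2.* Put $u:=-U(\omega)$ and choose $q\in(0,1/2]$ with $C_0q\le u/2$. Let $n_t=n\le qN$. By (2.2), the conditional mean of $\Delta$ is at most $-u\lambda d(n)/2$ in state $\omega$. In every state it is at most $C_1\lambda d(n)$, where $C_1:=2^k+C_0$. Set $\ell_0:=N(\lambda N)^{-1/m}\le2\ell$.

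*Step 1: reaching $\min\{\ell_0,n_0\}$.* There is nothing to prove if $n_0\le\ell_0$. Otherwise, consider first the chain in which the state is always $\omega$. Let $\tau$ be the first time at which $n_t\le\ell_0$ or $n_t>qN$. The stopped chain is a supermartingale, so it exits above $qN$ with probability at most $1/4$.

For $n>\ell_0$ and large $N$, we have $d(n)\ge N(n/N)^m/2$. Indeed, $d(n)=n$ if $r=1$, while $2\le r\le m$ implies $n>\sqrt N$. By Jensen's inequality, $y_t:=\mathbb E[P_t\mathbf 1_{\{\tau>t\}}]$ satisfies
$$y_{t+1}\le y_t-u\lambda y_t^m/4.$$
Hence $y_t\le e^{-u\lambda t/4}$ if $m=1$, and $y_t\le(u\lambda t/4)^{-1/(m-1)}$ if $m\ge2$. In either case, $y_{t_1}\le\ell_0/(4N)$ for some integer $t_1\le C\ell$. It follows that $\mathbb P(\tau>t_1)\le1/4$.

In the i.i.d. environment, the first $t_1$ states all equal $\omega$ with probability at least $3^{-t_1}$. So the chain reaches $[0,\ell_0]$ with probability at least $3^{-t_1}/2$.

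*Step 2: falling below $r$.* Let $r\le n_t=n\le qN$. The negative part of $\Delta$ satisfies $\mathbb E_t[\Delta^-]\ge u\lambda d(n)/6>0$. In particular, the chain leaves $[r,qN]$ almost surely.

We have $e^{-z}\ge1-z+(z^-)^2/2$ for all real $z$. Also $(\Delta^-)^2\ge\Delta^-$, because $\Delta$ is an integer. With $s:=12C_1/u$,
$$\mathbb E_t\big[e^{-s\Delta}\big]\ge1+s\lambda d(n)\Big(\frac{su}{12}-C_1\Big)=1.$$
Thus $e^{-sn_t}$ is a bounded submartingale until the chain leaves $[r,qN]$. By optional stopping, from any $n\le\min\{\ell_0,n_0\}$ the chain falls below $r$ with probability at least
$$e^{-sn}-e^{-sqN}\ge e^{-s\ell_0}/2$$
for large $N$. Here we used $n\le qN/4$.

*Step 3: staying below $r$.* Since $d(n)=0$ for $n<r$, the chain started below $r$ is a martingale until it reaches $[r,N]$. It never does so with probability at least $1/r$.

The strong Markov property combines the three steps into the lower bound $3^{-t_1}e^{-s\ell_0}/(4r)\ge e^{-C\ell}$. □

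The proof of part 2 of Theorem 3.1 needs estimates that stay accurate when an action has very few users. For $b\ne a^*$, write
$$x_t:=\sigma^N_t(b),\qquad w_t:=x_t\Big(x_t-\frac1N\Big),\qquad\xi_t:=\eta\big(\mu_t(a^*)-\mu_t(b)\big),$$
and let $Q_t:=1-\sigma^N_t(a^*)$.

**Lemma 4.1.** *Consider the tournament rule with a deterministic sequence of states and $N\ge3$. An action with at most one user never gains or loses a user. Moreover, there is $C$, depending only on $\eta$ and $K$, such that*
$$\big|\mathbb E_t[x_{t+1}]-x_t+\xi_{t+1}w_t\big|\le CQ_tw_t,\qquad\operatorname{Var}_t(x_{t+1})\le\frac{Cw_t}N,\qquad\mathbb E_t[w_{t+1}]\le w_t+Cx_tw_t.$$

*Proof.* Distinct inputs of a contest come from distinct observations. A contest can change its first input from or to a given action only if two inputs show that action. An individual's own observation is reached from the final contest by following first inputs. Hence she can adopt or abandon an action only if her sample shows it at least twice. This proves the first claim, and we may assume that $n:=n_t(b)\ge2$. Then $Q_t\ge x_t\ge2/N$.

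Condition on $\kappa=j\le N$, and take a uniform ordered $j$-tuple of individuals. Two specified positions both show $b$ with probability $w':=w_tN/(N-1)$. Given this, some other position fails to show $a^*$ with probability at most $jQ_t$. So the expected change in the first member's indicator of playing $b$ is
$$w'\left(\binom j2u_j+O(j^3Q_t)\right).$$
Here $u_j\in[-1,1]$ is the expected change when $b$ occupies two uniformly chosen positions and $a^*$ all the others; we set $u_1:=0$.

Average over $\kappa$, using $\mathbb E[\kappa^2\mathbf 1_{\{\kappa>N\}}]\le\mathbb E[\kappa^3]/N$. This gives
$$\mathbb E_t[x_{t+1}]-x_t=w_t\big(\bar u+O(Q_t)\big),\qquad\bar u:=\mathbb E\left[\binom\kappa2u_\kappa\right].$$
The same computation applies in the continuum, with shares $p$ for $b$ and $1-p$ for $a^*$. It shows that the share of $b$ changes by $\bar up^2+O(p^3)$. By (3.2), that change is $-\xi_{t+1}p^2+O(p^3)$. Thus $\bar u=-\xi_{t+1}$, which proves the first estimate.

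Given the payoffs, individuals act independently. The conditional variance of $n_{t+1}(b)$ is therefore at most the expected number of samples that show $b$ at least twice, which is $O(Nw_t)$.

Changing the payoff of individual $i$ changes the conditional mean by at most the expected number of such samples that contain $i$. This number is $O(x_t)$ if $i$ plays $b$, and $O(w_t)$ otherwise. By (4.1), the variance of the conditional mean is $O(nx_t^2+Nw_t^2)=O(Nw_t)$. The second estimate follows.

Finally, with $e_t:=\mathbb E_t[x_{t+1}]-x_t=O(w_t)$,
$$\mathbb E_t[w_{t+1}]-w_t=(2x_t-1/N)e_t+e_t^2+\operatorname{Var}_t(x_{t+1})=O(x_tw_t).\qquad\square$$

*Proof of Theorem 3.1, part 2.* Choose $\varepsilon>0$ such that $\lim_tt^{-1}\sum_{i\le t}\xi_i\ge4\varepsilon$ for every $b\ne a^*$. For each such $b$, define
$$g_t:=\sup_{s\ge t}\sum_{i=t+1}^s(3\varepsilon-\xi_i)\ge0.$$
Then $g_t\ge g_{t+1}+3\varepsilon-\xi_{t+1}$. For any $\varepsilon'\in(0,\varepsilon)$ and large $t$, each sum is at most $-\varepsilon(s-t)+\varepsilon'(s+t)\le2\varepsilon't$. Hence $g_t=o(t)$. Set
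$$z_t:=x_t+\min\{g_tw_t,x_t\}\in[x_t,2x_t],\qquad v_t:=tz_t.$$

*Step 1: localization.* Fix $M\ge1$, and let $C$ be as in Lemma 4.1. Choose $t_0$ so large that, for all $b\ne a^*$ and $t\ge t_0$,
$$\max\{g_t,g_{t+1}\}\frac Mt\le\min\Big\{1,\frac\varepsilon C\Big\},\qquad\frac{CKM}{t_0}\le\varepsilon,\qquad t_0\sigma_{t_0}(b)<\frac1\varepsilon.$$
The last requirement can be met by (3.3). By (1.2), the variance bound of Lemma 4.1, and continuity of $\Phi$, we have $\sigma^N_{t_0}\to\sigma_{t_0}$ in probability. So the event $\mathcal G$ that $v_{t_0}\le2/\varepsilon$ for all $b\neq a^*$ has probability tending to one. From now on, let $N\ge t_0$.

Let $\tau$ be the first time $t\ge t_0$ at which some $b\ne a^*$ has $n_t(b)\ge2$ and $tx_t>M$. Let $\tau_b$ be the minimum of $\tau$ and the first time $t\ge t_0$ with $n_t(b)\le1$. Then $\tau_b\le\lceil MN\rceil$.

*Step 2: one-period estimates.* Let $t_0\le t<\tau_b$. Then $CQ_t\le\varepsilon$, $Cg_{t+1}x_t\le\varepsilon$, $z_t=x_t+g_tw_t$, and $w_t\ge x_t^2/2\ge z_t^2/8$. By Lemma 4.1,
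$$\mathbb E_t[z_{t+1}]\le x_t+(g_{t+1}-\xi_{t+1}+2\varepsilon)w_t\le z_t-\varepsilon z_t^2/8.$$
With $M_0:=8/\varepsilon$, this gives
$$\mathbb E_t[v_{t+1}]\le v_t+z_t(1-v_t/M_0)\le\max\{v_t,M_0+2\}. \tag{4.7}$$
Since $g_{t+1}/N\le g_{t+1}x_t\le1$, the variable $z_{t+1}$ is a $4$-Lipschitz function of $x_{t+1}$. Hence $\operatorname{Var}_t(v_{t+1})\le64Cv_t^2/N$.

Define $\psi(v):=1+((v-M_0-2)^+)^2$. This function is non-decreasing, has a $2$-Lipschitz derivative, and satisfies $v^2\le2(M_0+2)^2\psi(v)$. Therefore
$$\mathbb E_t[\psi(v_{t+1})]\le\psi\big(\mathbb E_t[v_{t+1}]\big)+\operatorname{Var}_t(v_{t+1})\le(1+C'/N)\,\psi(v_t), \tag{4.8}$$
where $C'$ depends only on $C$ and $\varepsilon$.

*Step 3: conclusion.* Let $t_1:=\lceil M_0N\rceil$, which exceeds $t_0$ for large $N$. On $\mathcal G$, iterating (4.8) gives
$$\mathbb E_{t_0}[\psi(v_{t_1\wedge\tau_b})]\le e^{C'(M_0+1)}\psi(2/\varepsilon).$$
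For $t_1\le t<\tau_b$, we have $v_t\ge2t/N\ge M_0$. By (4.7), $v_{t\wedge\tau_b}$ is then a supermartingale from time $t_1$ on. It follows that $\mathbb E_{t_0}[v_{\tau_b}]\le C''$ on $\mathcal G$, where $C''$ does not depend on $M$, $t_0$, or $N$.

Suppose that $\tau<\infty$, and let $b$ be an action that triggers it. An action with at most one user never changes its number of users, so $\tau_b=\tau$ and $v_{\tau_b}>M$. By Markov's inequality,
$$\limsup_{N\uparrow\infty}\mathbb P(\tau<\infty)\le KC''/M.$$
On $\{\tau=\infty\}$, every $b\ne a^*$ has at most one user at all times $t\ge MN$. Since $T_N\ge MN$ for large $N$ and $M$ is arbitrary, the result follows. □

## References

Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Centola, D. and Macy, M. (2007). Complex contagions and the weakness of long ties. *American Journal of Sociology*, 113:702–734.

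Cubitt, R. and Sugden, R. (1998). The selection of preferences through imitation. *Review of Economic Studies*, 65:761–771.

Denisov, D. and Walton, N. (2020). Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229.

Ellison, G. and Fudenberg, D. (1993). Rules of thumb for social learning. *Journal of Political Economy*, 101:612–643.

Ellison, G. and Fudenberg, D. (1995). Word-of-mouth communication and social learning. *Quarterly Journal of Economics*, 110:93–125.

Foster, D. J., Li, Z., Lykouris, T., Sridharan, K., and Tardos, É. (2016). Learning in games: Robustness of fast convergence. *Advances in Neural Information Processing Systems*, 29.

Karlin, S. and Levikson, B. (1974). Temporal fluctuations in selection intensities: Case of small population size. *Theoretical Population Biology*, 6:383–412.

Mach, T., Sturm, A., and Swart, J. M. (2020). Recursive tree processes and the mean-field limit of stochastic flows. *Electronic Journal of Probability*, 25.

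Mertikopoulos, P. and Viossat, Y. (2016). Imitation dynamics with payoff shocks. *International Journal of Game Theory*, 45:291–320.

Norman, M. F. (1968). On the linear model with two absorbing barriers. *Journal of Mathematical Psychology*, 5:225–241.

Oyarzun, C. and Ruf, J. (2014a). Convergence in models with bounded expected relative hazard rates. *Journal of Economic Theory*, 154:229–244.

Oyarzun, C. and Ruf, J. (2014b). Online appendix to: Convergence in models with bounded expected relative hazard rates.

Rustichini, A. (1999). Optimal properties of stimulus–response learning models. *Games and Economic Behavior*, 29:244–273.

Schlag, K. (1998). Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory*, 78:130–156.

Schlag, K. (1999). Which one should I imitate? *Journal of Mathematical Economics*, 31:493–522.

Wild, E. (1951). On Boltzmann's equation in the kinetic theory of gases. *Proceedings of the Cambridge Philosophical Society*, 47:602–609.
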